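# Precision of input weights and size of shallow networks on finite cubes

Claude

*Autonomous unpublished manuscript*

**Abstract** The cost of limiting the precision of input weights in one-hidden-layer networks on the Boolean cube $\{0,1\}^d$ is determined. The following estimates hold up to factors polynomial in $d$. Every shallow perceptron network can be rewritten exactly with input weights from $K$ equally spaced values, while the $l_1$-norm of its output weights grows by at most $\exp(O(d/K^2))$. No dictionary of $K^d$ bounded units does essentially better: the least possible factor is $\exp((\frac{\pi}{4e}+o(1))d/K^2)$ as $K\to\infty$ with $K\le d$. For an explicit function computed by $O(d)$ perceptrons, mean-square approximation by units with at most $K$ distinct input weights each takes $\exp(\Theta(d/K^2))$ units, even with arbitrary activation functions and output weights. Thus $\frac12\log_2(d/\ln d)+O(1)$ bits per input weight are necessary and sufficient for polynomial overhead. The optimal order of bottom weights in polynomial-size depth-two majority circuits for threshold functions is shown to be $\sqrt{d/\ln d}$. Several of the bounds are extended to grids.

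**Keywords** Shallow networks · Quantized weights · Variational norms · Finite dictionaries · Perceptron networks · Threshold circuits

## 1 Introduction

An implemented network stores each weight in a few bits, so its units come from a finite dictionary. Kůrková [18] showed that, unless such a dictionary is very large, most functions on a large finite domain need either many units or large output weights. She also pointed out that tasks of practical interest are unlikely to be uniformly distributed among all functions. This suggests three questions. How large must a dictionary be to handle just those tasks which are easy for shallow networks with real weights? Is the usual dictionary of low-precision perceptrons a good choice? Can large output weights compensate for missing precision?

A single perceptron on $\{0,1\}^d$ may need weights with order $d\log d$ bits [14]. Goldmann, Håstad and Razborov [10] discovered that it can be simulated by a polynomial-size majority of perceptrons with polynomially bounded integer weights. The simulation was refined in [1, 11, 15]. Kilic, Sima and Bruck [16] reduced the weights to $O(d)$ for the comparison function. They left open whether constant weights can be reached for all threshold functions without paying in size and depth. Approximation results for quantized networks [8, 12, 20] use several hidden layers. To our knowledge, the precision needed with one hidden layer has not been determined.

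We determine it, together with the trade-off below that precision. On the Boolean cube, up to factors polynomial in $d$, our main results are these.

- Restricting input weights to $K$ equally spaced values multiplies the least $l_1$-norm of output weights by at most $\exp(O(d/K^2))$ (Theorem 1).
- With any fixed dictionary of $K^d$ bounded units, almost every random hyperplane through the center of the cube needs $l_1$-norm $\exp(\Omega(d/K^2))$, even for classification with unit margin (Theorem 3). For the best dictionary and the worst target, the constant in the exponent tends to $\pi/(4e)$ as $K$ grows (Theorem 4).
- An explicit sum of $O(d)$ perceptrons needs $\exp(\Theta(d/K^2))$ units for mean-square approximation if each unit has at most $K$ distinct input weights. These weights, the activations and the output weights are otherwise arbitrary (Theorem 5).

Hence the overhead becomes polynomial exactly when $K$ reaches the order $\sqrt{d/\ln d}$. The same threshold holds for the simulation in [10], and constant weights cost exponential size at depth two (Corollary 2). On the grid $\{0,\dots,q-1\}^d$ with $q$ polynomial in $d$, the threshold for equally spaced weights is $q\sqrt{d/\ln d}$.

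The proofs pass from perceptrons to plane waves and back. One direction is Barron's argument [3]. The other is the bound on the "phase weight" of a half-space used by Esfandiari and Hajiaghayi [9] in learning theory.

Section 2 fixes notation and recalls these tools. Section 3 gives the upper bound. Section 4 treats arbitrary dictionaries by probabilistic methods, Sect. 5 gives explicit targets for networks with unrestricted output weights, and Sect. 6 discusses the results.

## 2 Preliminaries

Throughout, $X=\{0,\dots,q-1\}^d$ with $d,q\ge2$, and $K\ge2$. The letters $c,C$ denote positive absolute constants which may change from line to line. For complex functions on $X$ we put
$$\langle f,g\rangle=q^{-d}\sum_{x\in X}f(x)\overline{g(x)},\qquad \|f\|^2=\langle f,f\rangle .$$
When $q=2$, we also use the variables $s_j=2x_j-1$.

A *dictionary* is a finite set $G$ of functions $X\to[-1,1]$. The *$G$-variation* [2, 18] of a real function $f$ is
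$$\|f\|_G=\min\Big\{\sum_j|w_j| : f=\sum_j w_jg_j,\ g_j\in G\Big\},$$
with value $\infty$ outside the span of $G$. Let $G_P$ be the dictionary of all *perceptrons* $\operatorname{sgn}(v\cdot x+b)$, where $\operatorname{sgn}0=1$. We define the *overhead* of $G$ as
$$\Lambda(G)=\max_{h\in G_P}\|h\|_G .$$
It is the least $\Lambda$ such that $\|f\|_G\le\Lambda\|f\|_{G_P}$ for all $f$.

A *uniform alphabet of size $K$* is a set $A=\{\alpha,\alpha+1,\dots,\alpha+K-1\}$ with $-K\le\alpha\le0$. Up to scaling, this covers binary weights, ternary weights and the usual fixed-point formats. Let $G_A$ consist of the perceptrons with $v\in A^d$ and arbitrary bias.

The *plane wave* with frequency $\theta\in\mathbb R^d$ is $e_\theta(x)=e^{i\theta\cdot x}$. It depends only on $\theta$ modulo $2\pi$. The *cost* of a linear combination is the sum of the absolute values of its coefficients.

For even $N$, let $\operatorname{sq}_N:\mathbb Z\to\{-1,1\}$ equal $1$ exactly on the residues $0,\dots,N/2-1$ modulo $N$. Summing a geometric series gives
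$$\operatorname{sq}_N(z)=\sum_{0<j<N,\ j\text{ odd}}c_je^{2\pi ijz/N},\qquad |c_j|=\frac{2}{N\sin(\pi j/N)},\qquad\sum_j|c_j|\le C\ln N. \tag{1}$$

**Lemma 1** (cf. [3, 9]) *(i) Every perceptron on $X$ is a combination of plane waves of cost at most $Cd\ln(dq)$.*

*(ii) For $\theta\in[-2\pi,2\pi]^d$ and $\gamma\in\mathbb R$, the function $\cos(\theta\cdot x+\gamma)$ is a combination of cost at most $\pi dq$ of perceptrons with input-weight vector $\theta$.*

*Proof* (i) For a perceptron $h$, the system $h(x)(v\cdot x+b)\ge1$, $x\in X$, is feasible and has full column rank, so its solution set has a vertex. Cramer's rule yields an integer solution with entries at most $(d+1)!\,q^{d+1}$ in absolute value. Hence $h(x)=\operatorname{sq}_N(v\cdot x+b)$ for some even $N\le(dq)^{Cd}$. Apply (1).

(ii) Let $t_0<\dots<t_r$ be the values of $\theta\cdot x$ on $X$. At these points every function $\phi$ satisfies
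$$\phi(t)=\frac{\phi(t_0)+\phi(t_r)}2\operatorname{sgn}(t-t_0)+\sum_{j=1}^r\frac{\phi(t_j)-\phi(t_{j-1})}2\operatorname{sgn}(t-t_j). \tag{2}$$
For a shifted cosine the cost is at most $1+(t_r-t_0)/2\le1+\pi d(q-1)$. □

By (2), a unit with any monotone activation, such as a sigmoid or ReLU, has $G_P$-variation at most its maximal absolute value on $X$. So upper bounds on the overhead apply to networks of such units too.

Put $D(t)=q^{-1}\sum_{x=0}^{q-1}e^{itx}$.

**Lemma 2** *There is an absolute constant $c_0>0$ such that $|D(t)|^2\le(1+c_0q^2t^2)^{-1}$ for $|t|\le\pi$.*

*Proof* If $q|t|\ge2\pi$, this follows from $|D(t)|\le\pi/(q|t|)$. Otherwise, keep only the terms with $|x-x'|\le q/2$ in
$$1-|D(t)|^2=q^{-2}\sum_{x,x'}\big(1-\cos t(x-x')\big).$$
Since $1-\cos y\ge2y^2/\pi^2$ for $|y|\le\pi$, they contribute at least $cq^2t^2$. Finally, $1-y\le(1+y)^{-1}$ for $y\ge0$. □

## 3 Representations by low-precision perceptrons

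Instead of rounding the weights of a perceptron, we interpolate the frequencies of its plane waves. The following lemma is the dual form of a classical discretization inequality. See [4] for related multivariate results.

**Lemma 3** *Let $A$ be a uniform alphabet of size $K\ge q$. Every plane wave on $X$ is a combination of plane waves with frequencies in $\frac{2\pi}KA^d$ of cost at most $\big(\cos\frac{\pi(q-1)}{2K}\big)^{-d}$.*

*Proof* Plane waves are products over coordinates, so it suffices to take $d=1$. By the Hahn–Banach theorem, it is enough to show that every $P(t)=\sum_{x=0}^{q-1}p_xe^{itx}$ satisfies
$$\max_{a\in A}|P(2\pi a/K)|\ge\cos\frac{\pi(q-1)}{2K}\,\max_t|P(t)|.$$
We use the lemma of M. Riesz [5, Sect. 5.1]: if a real trigonometric polynomial $T$ of degree at most $r$ has $T(0)=\max|T|$, then $T(u)\ge T(0)\cos ru$ for $|u|\le\pi/(2r)$.

After multiplying $P$ by a unimodular constant, assume $P(t_0)=\max|P|$. Apply Riesz's lemma to $T(u)=\operatorname{Re}\big(e^{-i(q-1)u}P(t_0+2u)\big)$ with $r=q-1$. Some $u$ with $|u|\le\pi/(2K)$ satisfies $t_0+2u\in\frac{2\pi}KA+2\pi\mathbb Z$, and $|P(t_0+2u)|\ge T(u)$. □

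**Theorem 1** *For every uniform alphabet $A$ of size $K\ge q$,*
$$\Lambda(G_A)\le Cd^2q\ln(dq)\Big(\cos\frac{\pi(q-1)}{2K}\Big)^{-d}.$$
*In particular, $\Lambda(G_A)\le(dq)^Ce^{Cdq^2/K^2}$ when $K\ge2(q-1)$.*

*Proof* Expand a perceptron by Lemma 1(i), and expand each resulting wave by Lemma 3. Take real parts and apply Lemma 1(ii). The three costs multiply. A perceptron with weights in $\frac{2\pi}KA^d$ belongs to $G_A$. The last claim follows from $\cos y\ge e^{-y^2}$ for $|y|\le\pi/4$. □

The standard sampling argument [2, 3] converts this bound into a bound on the number of units.

**Corollary 1** *Let $A$ be a uniform alphabet of size $K\ge2(q-1)$, let $\|f\|_{G_P}\le B$, and let $0<\varepsilon\le B$. Then $f$ is approximated within $\varepsilon$ at every point of $X$ by a network with at most*
$$(B/\varepsilon)^2(dq)^Ce^{Cdq^2/K^2}$$
*units from $G_A$, whose output weights all have the same absolute value.*

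*Proof* Put $V=\|f\|_{G_A}\le\Lambda(G_A)B$. For $f\neq0$, the function $f/V$ is the mean of a random element of $\pm G_A$. By Hoeffding's inequality, an average of $n$ independent copies deviates from it by more than $\varepsilon/V$ somewhere on $X$ with probability at most $2q^d\exp(-n\varepsilon^2/(2V^2))$. Choose $n$ to make this less than one, and apply Theorem 1. □

## 4 Probabilistic bounds for arbitrary dictionaries

The lower bounds in [18] come from showing that a small dictionary is nearly orthogonal to most of the sphere of all functions. We apply this idea to the much smaller set of plane waves. Put
$$M_G(\theta)=\max_{g\in G}|\langle g,e_\theta\rangle|.$$
We repeatedly use the correlation bound $|\langle f,\psi\rangle|\le\|f\|_G\max_{g\in G}|\langle g,\psi\rangle|$ (see [13, 18]).

**Lemma 4** *Let $\operatorname{card}G\le K^d$ with $K\ge q$, and let $\theta$ be uniform on $[-\pi,\pi]^d$. There is a positive integer $k\le CK^2/q^2$ such that*
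$$\mathbb E\,M_G(\theta)^{2k}\le e^{-d/2}.$$
*For $q=2$ one can take $k=\lceil eK^2/\pi\rceil$.*

*Proof* Let $x^1,\dots,x^{2k}$ be independent uniform points of $X$. Expanding the power, integrating over $\theta$ and using $|g|\le1$, we obtain
$$\mathbb E|\langle g,e_\theta\rangle|^{2k}\le\Pr\Big[\sum_{j\le k}x^j=\sum_{j>k}x^j\Big]=\beta_k^d,\qquad\beta_k=\frac1{2\pi}\int_{-\pi}^{\pi}|D(t)|^{2k}\,dt.$$
Thus $\mathbb E M_G^{2k}\le(K\beta_k)^d$, and we need $K\beta_k\le e^{-1/2}$. By Lemma 2,
$$\beta_k\le\frac1{2\pi}\int_{\mathbb R}\frac{dt}{1+kc_0q^2t^2}=\frac1{2q\sqrt{c_0k}} .$$
For $q=2$ we have $\beta_k=4^{-k}\binom{2k}k\le(\pi k)^{-1/2}$. Both claims follow. □

**Theorem 2** *Let $\operatorname{card}G\le K^d$ with $K\ge q$, and let $k$ be as in Lemma 4. Then*
$$\Lambda(G)\ge\frac{e^{d/(4k)}}{2\pi dq}\ge\frac{e^{cdq^2/K^2}}{2\pi dq}.$$

*Proof* Some $\theta\in[-\pi,\pi]^d$ has $M_G(\theta)\le e^{-d/(4k)}$. By Lemma 1(ii), the real and imaginary parts of $e_\theta$ each have $G$-variation at most $\pi dq\Lambda(G)$. Hence $1=\langle e_\theta,e_\theta\rangle\le2\pi dq\,\Lambda(G)M_G(\theta)$. □

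Each vector in $A^d$ gives at most $d^2q^2K$ distinct perceptrons. So $\operatorname{card}G_A\le(32\max(K,q))^d$ whenever $K,q\le2^d$. For $q$ polynomial in $d$, Theorems 1 and 2 therefore show that $\Lambda(G_A)$ is polynomial in $d$ if and only if $K=\Omega(q\sqrt{d/\ln d})$.

On the Boolean cube, the loss occurs for a typical linearly separable task.

**Theorem 3** *Let $q=2$, $\operatorname{card}G\le K^d$ and $k=\lceil eK^2/\pi\rceil$. Let $h(x)=\operatorname{sgn}(v\cdot s)$, where $v$ is a standard Gaussian vector. With probability at least $1-C/d$, every $f$ with $hf\ge1$ on $X$ satisfies*
$$\|f\|_G\ge c\,d^{-3/2}e^{d/(16k)}.$$

*Proof* As in [10, 21], we test the half-space close to its boundary. Put $\rho=e^{-d/(16k)}$ and
$$\psi(x)=\varphi(v\cdot s/\rho),\qquad\varphi(z)=ze^{-z^2/2}=\mathbb E_\omega[\omega\sin\omega z],$$
where $\omega$ is standard normal.

First we bound the correlation of $\psi$ with $G$. For $|\tau|\ge1$, the density of $2\tau v_j$ modulo $2\pi$, relative to the uniform distribution, is at most $1+2\sum_{l\ge1}e^{-2l^2}<e^{1/4}$. Lemma 4 gives $\mathbb E_vM_G(2\tau v)^{2k}\le e^{-d/4}$, and hence $\mathbb E_vM_G(2\tau v)\le\rho^2$. Also $M_G\le1$ everywhere. Therefore
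$$\mathbb E_v\max_{g\in G}|\langle g,\psi\rangle|\le\mathbb E_\omega\big[|\omega|\,\mathbb E_vM_G(2\omega v/\rho)\big]\le\rho\Pr[|\omega|<\rho]+\rho^2\le2\rho^2.$$
With probability at least $1-1/d$, this maximum is at most $2d\rho^2$.

Next we show that $\psi$ is not too small. Let $Y$ be the fraction of points with $\rho\le|v\cdot s|\le2\rho$, and put $y_0=2\rho/\sqrt{2\pi d}$. Then $\mathbb EY=y_0(1+O(1/d))$.

For independent uniform $s,s'$, let $r=s\cdot s'/d$. When $|r|<1$, the joint density of $v\cdot s$ and $v\cdot s'$ is at most $(2\pi d)^{-1}(1-r^2)^{-1/2}$. The factor $(1-r^2)^{-1/2}$ is at most $1+r^2$ for $|r|\le1/2$, and at most $\sqrt d$ for all $|r|<1$. Moreover, $\mathbb Er^2=1/d$ and $\Pr[|r|>1/2]\le2e^{-d/8}$. Thus
$$\mathbb EY^2\le y_0^2(1+O(1/d))+2^{1-d}\,\mathbb EY=y_0^2(1+O(1/d)),$$
where the last step uses $\rho\ge e^{-d/16}$. By Chebyshev's inequality, $Y\ge y_0/2$ with probability $1-O(1/d)$.

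Suppose both events occur. Since $\psi=h|\psi|$ and $hf\ge1$,
$$c\rho/\sqrt d\le\langle1,|\psi|\rangle\le\langle f,\psi\rangle\le2d\rho^2\|f\|_G.\qquad\square$$

A *depth-two majority circuit of size $n$ with bottom weights at most $W$* is an expression $\operatorname{sgn}(g_1+\dots+g_n)$, where the $g_j$ are perceptrons with integer input weights in $[-W,W]$. Repetitions and constant units are allowed.

**Corollary 2** *For an integer $W\ge1$, let $n(d,W)$ be the least $n$ such that every perceptron on $\{0,1\}^d$ has a circuit of this kind of size at most $n$. Then*
$$d^{-C}e^{cd/W^2}\le n(d,W)\le d^Ce^{Cd/W^2}.$$
*Hence $n(d,W)$ is polynomial in $d$ if and only if $W=\Omega(\sqrt{d/\ln d})$.*

*Proof* Take $A=\{-W,\dots,W\}$ and $K=2W+1$. Since $G_A=-G_A$, Corollary 1 with $B=1$ and $\varepsilon=1/2$ gives the upper bound. Conversely, if $h=\operatorname{sgn}\sum_{j\le n}g_j$, then $f=1+2\sum_jg_j$ satisfies $hf\ge1$ and $\|f\|_{G_A}\le2n+1$. Apply Theorem 3, using $\operatorname{card}G_A\le(3K)^d$. Small $d$ are covered by adjusting the constants. □

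The constant in Theorem 2 is asymptotically exact. Let $\Lambda^*(d,K)$ be the infimum of $\Lambda(G)$ over all dictionaries on $\{0,1\}^d$ with at most $K^d$ elements.

**Theorem 4** *For every $\varepsilon>0$ there is $K_0$ such that, whenever $K_0\le K\le d$,*
$$\Big|\ln\Lambda^*(d,K)-\frac{\pi}{4e}\,\frac d{K^2}\Big|\le\varepsilon\frac d{K^2}+C\ln d.$$
*The upper bound is achieved by a dictionary of perceptrons.*

*Proof* The lower bound is Theorem 2. For the upper bound we choose the weight vectors at random, as in rate–distortion theory [7]. Assume $\varepsilon\le1/2$. It suffices to obtain $C\varepsilon$ in place of $\varepsilon$. Below, $K$ and hence $d$ are large in terms of $\varepsilon$.

*Parameters.* Fix $\sigma\ge1/\varepsilon$ and $R$ such that, for all large $d$, the set
$$\mathcal B=\Big\{z\in\mathbb Z^d:\ \sum_jz_j^2\le\sigma^2d,\ \max_j|z_j|\le R\Big\}$$
has at least $\big((1-\varepsilon)\sqrt{2\pi e}\,\sigma\big)^d$ elements. To see that this is possible, round a centered normal variable of variance $u^2$ to an integer and condition it on $[-u^2,u^2]$. As $u\to\infty$, its variance is $(1+o(1))u^2$ and its entropy is $\ln(\sqrt{2\pi e}\,u)+o(1)$. Take $u$ large, $\sigma=(1+\varepsilon/4)u$ and $R=u^2$. A vector of $d$ independent copies lies in $\mathcal B$ with probability tending to one, so the asymptotic equipartition property gives the count.

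Let $N$ be the largest even integer not exceeding $(1-\varepsilon)^3\sqrt{2\pi e}\,\sigma K$. Then $N>2R$. Put
$$p=\big((1-\varepsilon)K/N\big)^d\le1,\qquad\mu=p\operatorname{card}\mathcal B\ge(1-\varepsilon)^{-d}.$$
Write $\chi_y=e_{2\pi y/N}$ for $y\in\mathbb Z_N^d$, and $s_J=\prod_{j\in J}s_j$. For $z\in\mathcal B$, the function
$$u_z=\prod_{j=1}^d\Big(\cos\frac{\pi z_j}N+is_j\sin\frac{\pi z_j}N\Big)=\sum_Jc_J(z)s_J$$
is a unimodular multiple of $\chi_z$, and $|c_J(z)|\le(\pi R/N)^{|J|}$. Since $\mathcal B$ is invariant under sign changes of coordinates, the average of $u_z$ over $\mathcal B$ is a constant $\kappa$, namely the average of $c_\emptyset(z)$. As $R/N$ is small, $\kappa>0$ and
$$\ln\frac1\kappa\le(1+\varepsilon)\frac{\pi^2\sigma^2d}{2N^2}\le\Big(\frac\pi{4e}+C\varepsilon\Big)\frac d{K^2}. \tag{3}$$

*Random choice.* Include each point of $\mathbb Z_N^d$ in a set $\Gamma$ independently with probability $p$. For fixed $y$, put
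$$U_y=\frac1\mu\sum_{z\in\mathcal B,\ y+z\in\Gamma}u_z,$$
so that $\mathbb EU_y=\kappa$. Let $\Delta_y$ be the cost of $U_y-\kappa$ in the basis $(s_J)$. The coefficient of $s_J$ has mean zero and variance at most $\mu^{-1}(\pi R/N)^{2|J|}$. Hence
$$\mathbb E\Delta_y\le\mu^{-1/2}(1+\pi R/N)^d\le\kappa/8.$$
Here we used $\mu^{-1/2}\le(1-\varepsilon)^{d/2}$ and $(1+\pi R/N)^d/\kappa\le\exp(O_\varepsilon(d/K))$.

Call $\Gamma$ *good for $y$* if $\Delta_y\le\kappa/2$ and the sum defining $U_y$ has at most $4\mu$ terms. By Markov's inequality, this has probability at least $1/2$. Take $r=\lceil d\log_2N\rceil+2$ independent copies of $\Gamma$. With probability at least $3/4$, every $y$ has a good copy. With probability at least $1/2$, their union $\Gamma^*$ has at most $2r((1-\varepsilon)K)^d$ elements. Fix an outcome with both properties.

*Exact representation.* Using a good copy for $y$, write
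$$\chi_y=\kappa^{-1}\chi_yU_y-\kappa^{-1}\chi_y(U_y-\kappa).$$
The first term is a combination of waves indexed by $\Gamma^*$ of cost at most $4/\kappa$. Because $N$ is even, each $\chi_ys_J$ equals $\pm\chi_{y'}$ for some $y'$. So the second term is a combination of the $\chi_{y'}$ of cost at most $1/2$. Repeated substitution represents every $\chi_y$ by waves indexed by $\Gamma^*$ with cost at most $8/\kappa$.

Let $G$ consist of the perceptrons with weight vectors in $\Gamma^*\subset\{0,\dots,N-1\}^d$. Since $N=O_\varepsilon(d)$, we have $\operatorname{card}G\le dN\operatorname{card}\Gamma^*\le K^d$. Lemma 1, and Lemma 3 with alphabet size $N$, give
$$\Lambda(G)\le Cd^2\ln d\,\Big(\cos\frac\pi{2N}\Big)^{-d}\kappa^{-1}.$$
The cosine factor is at most $\exp(C\varepsilon^2d/K^2)$, and (3) completes the proof. □

## 5 Construction of functions requiring many units

A lower bound on variation leaves open the possibility of a small network with very large output weights. We now exclude it for explicit targets and units with few distinct weights.

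Call $g:X\to\mathbb R$ a *$K$-level unit* if the coordinates can be divided into at most $K$ classes so that exchanging two coordinates of the same class does not change $g$. This includes every function $\phi(v\cdot x)$ in which $v$ has at most $K$ distinct entries. The classes, the entries and $\phi$ may vary from unit to unit. Radial and dot-product kernel units with centers in $\{0,1\}^d$ are $2$-level units.

**Lemma 5** *Let $P$ be the orthogonal projection onto the complex span of $K$-level units $g_1,\dots,g_n$. Suppose that $\ell\ge8K$ coordinates of $\theta$ are congruent to $t,2t,\dots,\ell t$ modulo $2\pi$, where $0<t\le\pi/\ell$. Then*
$$\|Pe_\theta\|^2\le n\exp\Big(-\frac{c\,\ell}{K+K^2/(q\ell t)^2}\Big).$$

The first step of the proof combines the swap-test identity [6] with an orthogonal decomposition resembling the one used for integration in [19]. The second step finds a single matching of coordinates which works against all the units.

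*Proof* Renumber the coordinates so that $\theta_a\equiv at$ for $a\le\ell$. For distinct $a,b\le\ell$, let $\tau_{ab}$ be the operator exchanging the variables $x_a$ and $x_b$. Put
$$p_{ab}=\Big\|\frac{I-\tau_{ab}}2e_\theta\Big\|^2=\frac{1-|D(t(a-b))|^2}2 .$$
Lemma 2 gives
$$\frac1{p_{ab}}\le2+\frac2{c_0q^2t^2(a-b)^2}. \tag{4}$$

*Step 1.* Let $\mathcal M$ be a set of disjoint pairs from $\{1,\dots,\ell\}$. Let $\mathcal M_j$ consist of those pairs in $\mathcal M$ which lie within a class of $g_j$. For $J\subseteq\mathcal M$, the operators
$$Q_J=\prod_{\{a,b\}\in J}\frac{I-\tau_{ab}}2\prod_{\{a,b\}\in\mathcal M\setminus J}\frac{I+\tau_{ab}}2$$
are mutually orthogonal projections with sum $I$. We have $Q_Jg_j=0$ unless $J\cap\mathcal M_j=\emptyset$. So the span of the units lies in the sum of the ranges of those $Q_J$ for which $J$ is disjoint from some $\mathcal M_j$. Since $e_\theta$ is a product over coordinates,
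$$\|Pe_\theta\|^2\le\sum_{j=1}^n\ \sum_{J\cap\mathcal M_j=\emptyset}\|Q_Je_\theta\|^2=\sum_{j=1}^n\ \prod_{\{a,b\}\in\mathcal M_j}(1-p_{ab})=:\Psi(\mathcal M).$$

*Step 2.* We add pairs one at a time, starting from $\Psi(\emptyset)=n$. While $\mathcal M$ has fewer than $\ell/4$ pairs, the set $U$ of unmatched indices has more than $\ell/2$ elements. Put $\delta=\ell/(8K)\ge1$, and let $E$ be the set of ordered pairs $(a,b)\in U^2$ with $|a-b|>\delta$.

For every $j$, the Cauchy–Schwarz inequality shows that the number of pairs in $E$ lying within a class of $g_j$ is at least
$$|U|^2/K-3\delta|U|\ge\ell^2/(16K).$$
By (4) and $\sum_{r>\delta}r^{-2}\le2/\delta$,
$$Z:=\sum_{(a,b)\in E}\frac1{p_{ab}}\le C\ell^2\Big(1+\frac K{(q\ell t)^2}\Big).$$
Choose the next pair from $E$ with probability $1/(Zp_{ab})$. In expectation, each summand of $\Psi$ is multiplied by at most
$$1-\frac{\ell^2}{16KZ}\le1-\frac c{K+K^2/(q\ell t)^2}.$$
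Some pair therefore multiplies $\Psi$ by at most this factor. Repeating $\lceil\ell/4\rceil$ times proves the lemma. □

Let $N$ be the largest power of two not exceeding $d$. Our target is the leading bit of a weighted checksum modulo $N$:
$$S(x)=\sum_{j=1}^djx_j,\qquad F(x)=\operatorname{sq}_N(S(x)).$$
As a function of $S$, it changes sign fewer than $3d(q-1)$ times. By (2), it is computed exactly by at most $3dq$ perceptrons with output weights $\pm1$.

**Theorem 5** *Every linear combination $f$ of $n\ge1$ $K$-level units satisfies*
$$\|F-f\|^2\ge1-Cn\ln^2d\;\exp\Big(-\frac{cd}{K+K^2/q^2}\Big).$$
*If $K\ge q^2/2$, which always holds for $q=2$, then the least $n$ allowing $\|F-f\|^2\le1/2$ satisfies*
$$(dq)^{-C}e^{cdq^2/K^2}\le n\le(dq)^Ce^{Cdq^2/K^2}.$$

*Proof* If $K>d/32$, the first inequality is trivial for large $C$. Assume $K\le d/32$. By (1), $F$ is a combination of cost at most $C\ln d$ of the waves $e^{2\pi ijS/N}$ with $j$ odd. An odd $j$ is invertible modulo $N$, so the first $N$ frequency coordinates of such a wave run through all multiples of $2\pi/N$ modulo $2\pi$.

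Lemma 5 applies with $\ell=N/2>d/4$ and $t=\pi/\ell$. The triangle inequality then bounds $\|PF\|$, and $\|F-f\|^2\ge1-\|PF\|^2$ gives the first claim.

If $K\ge q^2/2$, then $K+K^2/q^2\le3K^2/q^2$, which gives the lower bound on $n$. Also $K\ge2(q-1)$, so Corollary 1 gives the upper bound. □

Even for one simple perceptron, adding units is a very slow substitute for precision.

**Theorem 6** *Let $q=2$ and $h(x)=\operatorname{sgn}\sum_jjs_j$. If $n\ge1$ and $K^2\ln(nK)\le cd$, then every linear combination $f$ of $n$ $K$-level units satisfies*
$$\|h-f\|^2\ge\frac c{K\sqrt{\ln(nK)}}.$$

*Proof* For uniform $x$, let $T$ be $S(x)$ normalized to mean zero and variance one, so that $h=\operatorname{sgn}T$. The standard deviation of $S$ has order $d^{3/2}$. By the Berry–Esseen theorem, the distribution function of $T$ is uniformly within $C/\sqrt d$ of the standard normal one.

Fix a nonzero smooth $\eta\ge0$ supported in $[1,2]$, and put
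$$\varphi(z)=\int\eta(\omega)\sin(\omega z)\,d\omega,\qquad\psi=\varphi(\lambda T).$$
Then $\varphi$ is a Schwartz function, and $\int\operatorname{sgn}(z)\varphi(z)\,dz=2\int\eta(\omega)\omega^{-1}d\omega>0$. The functions $\operatorname{sgn}(z)\varphi(\lambda z)$ and $\varphi(\lambda z)^2$ have total variation independent of $\lambda$. Replacing $T$ by a normal variable therefore changes their means by $O(d^{-1/2})$. It follows that, for suitable absolute constants $\lambda_0,c_1$ and all $\lambda_0\le\lambda\le c_1\sqrt d$,
$$\langle h,\psi\rangle\ge c/\lambda,\qquad\|\psi\|^2\le C/\lambda .$$

Let $P$ project onto the span of the units. For small $c_1$, Lemma 5 applies to $e^{i\omega\lambda T}$, $1\le\omega\le2$, with $\ell=d$ and $t$ of order $\lambda d^{-3/2}$. Taking imaginary parts and integrating gives $\|P\psi\|\le C\sqrt n\,e^{-c\lambda^2/K^2}$.

Take $\lambda=C_1K\sqrt{\ln(nK)}$, with an absolute constant $C_1$ so large that $\lambda\ge\lambda_0$ and the last bound is at most half of the lower bound on $\langle h,\psi\rangle$. The hypothesis ensures $\lambda\le c_1\sqrt d$ and $d\ge8K$. Then
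$$\|h-f\|\ge\|h-Ph\|\ge\frac{\langle h,\psi\rangle-\|P\psi\|}{\|\psi\|}\ge\frac c{\sqrt\lambda}.\qquad\square$$

Finally, suppose that only the sign of the output has to be correct, with no margin and no bound on output weights. For equally spaced weights the size is still exponential in $d$, although we obtain a weaker dependence on $K$. The proof uses a random subcube on which the target is a parity and each unit ignores some variable, in the spirit of Krause and Pudlák [17].

**Theorem 7** *Let $q=2$ and $f(x)=\sum_{j=1}^n\phi_j(v_j\cdot x)$. Suppose that the functions $\phi_j$ are arbitrary and the entries of each $v_j$ lie in some arithmetic progression with $K$ terms. If $\operatorname{sgn}f=F$ on $X$, then*
$$n\ge\tfrac12\exp\Big(\frac{cd}{K^5\ln^2K}\Big).$$

*Proof* Let $L$ be a power of two with $C_1K^2\ln K\le L<2C_1K^2\ln K$, where $C_1$ is a large constant. If $L>N$, the claim is trivial for small $c$. Otherwise put $m=N/L$, set $x_a=0$ for $a>N$, and divide the first $N$ coordinates into the blocks $\{r+ml:0\le l<L\}$, $r=1,\dots,m$.

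For $y\in\{0,1\}^L$, write $|y|=\sum_ly_l$ and $\nu(y)=\sum_lly_l$. Call a pair $(y,y')$ *admissible* if $|y|=|y'|$ and $\nu(y)-\nu(y')\equiv L/2\pmod L$. Replacing $y$ by $y'$ in any block then changes $S$ by $N/2$ modulo $N$, and so reverses $F$. For $w\in\{0,\dots,K-1\}^L$, call the pair *balanced* if $|y|=|y'|$ and $w\cdot y=w\cdot y'$.

We claim that, for every $w$, a uniformly random admissible pair is balanced with probability at least $c/(LK)$. For independent uniform $y,y'$ and $0\le j<L$, put
$$I_j=\mathbb E\big[1_{\rm balanced}\,e^{2\pi ij(\nu(y)-\nu(y'))/L}\big]=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\prod_{l}\cos^2\frac{\alpha+\beta w_l+2\pi jl/L}2\,d\alpha\,d\beta .$$
All $I_j$ are nonnegative, so
$$\Pr[\text{admissible and balanced}]=\frac1L\sum_j(-1)^jI_j\ge\frac1L\Big(I_0-\sum_{j\text{ odd}}I_j\Big).$$

By Chebyshev's inequality, $(|y|,w\cdot y)$ lies with probability at least $1/2$ in a set of at most $CLK$ points. Hence $I_0\ge c/(LK)$.

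For odd $j$, the angles $2\pi jl/L$ run through all multiples of $2\pi/L$. At most $K(L/(4K)+1)\le L/2$ of them are within $\pi/(4K)$, modulo $2\pi$, of one of the $K$ possible values of $-\alpha-\beta w_l$. Thus $I_j\le e^{-cL/K^2}$. For large $C_1$, the odd terms sum to at most $I_0/2$.

Also $\Pr[\text{admissible}]\le1/L$, since the coefficients $1,2,4,\dots,L/2$ make $\nu(y)$ uniform modulo $L$. This proves the claim.

Now choose independent random admissible pairs for the $m$ blocks. Write each weight vector as $\alpha\mathbf 1+\beta w$ with $w\in\{0,\dots,K-1\}^d$. A given unit has no balanced block with probability at most $e^{-cm/(LK)}$. If $n<e^{cm/(LK)}$, we can fix the pairs so that every unit has a balanced block.

Consider the $2^m$ points obtained by choosing one member of each pair. Switching any block reverses $F$, whereas each unit is unchanged by switching its balanced block. So $\sum F(x)f(x)=0$ over these points. But $\operatorname{sgn}f=F$ makes every term nonnegative, and the terms with $F(x)=-1$ positive. This contradiction gives $n\ge e^{cm/(LK)}$. Finally, $m/(LK)\ge cd/(K^5\ln^2K)$. □

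## 6 Discussion

On the Boolean cube, $b$ bits per input weight cost a factor $\exp(\Theta(d/4^b))$, up to polynomial factors. The same expression governs the $l_1$-norm in exact representations, the size of depth-two majority circuits, and the number of units with unrestricted output weights needed to approximate $F$. The upper bounds on the number of units assume that the simulated network has a moderate $l_1$-norm of output weights.

The hard functions here are single perceptrons and short sums of them. Thus the obstruction found in [18] for uniformly random functions persists for the simplest tasks when the dictionary has at most $K^d$ elements with $K=o(\sqrt{d/\ln d})$. For binary weights it is specific to one hidden layer. A first hidden layer can make $j$ copies of $x_j$, after which $F$ is computed with hidden-layer weights in $\{0,1\}$ and $O(d^2)$ units in total. By Theorem 7, one hidden layer with these weights needs $2^{\Omega(d)}$ units.

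The analogy with coding theory drawn in [18] also takes a quantitative form. Theorem 2 is a sphere-covering bound, and a random code attains it asymptotically. The uniform alphabet has exponent at most $(\pi^2/8+o(1))d/K^2$ by Theorem 1. It is therefore asymptotically within $\frac12\log_2(\pi e/2)\approx1.05$ bits per weight of the best dictionary of any kind.

Two gaps remain. For classification with unrestricted output weights, Theorem 7 and Corollary 1 leave the exponent between $d/(K^5\ln^2K)$ and $d/K^2$. On grids, Theorem 5 determines the order of the exponent only for $K\ge q^2/2$.

## References

1. Amano K, Maruoka A (2005) On the complexity of depth-2 circuits with threshold gates. In: Proceedings of MFCS, pp 107–118
2. Barron AR (1992) Neural net approximation. In: Proceedings of the 7th Yale workshop on adaptive and learning systems, pp 69–72
3. Barron AR (1993) Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans Inf Theory 39:930–945
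4. Becker L, Klein O, Slote J, Volberg A, Zhang H (2023) Dimension-free discretizations of the uniform norm by small product sets. arXiv:2310.07926
5. Borwein P, Erdélyi T (1995) Polynomials and polynomial inequalities. Springer, New York
6. Buhrman H, Cleve R, Watrous J, de Wolf R (2001) Quantum fingerprinting. Phys Rev Lett 87:167902
7. Cover TM, Thomas JA (2006) Elements of information theory, 2nd edn. Wiley, Hoboken
8. Ding Y, Liu J, Xiong J, Shi Y (2018) On the universal approximability and complexity bounds of quantized ReLU neural networks. arXiv:1802.03646
9. Esfandiari H, Hajiaghayi M (2026) Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369
10. Goldmann M, Håstad J, Razborov A (1992) Majority gates vs. general weighted threshold gates. Comput Complex 2:277–300
11. Goldmann M, Karpinski M (1993) Simulating threshold circuits by majority circuits. In: Proceedings of STOC, pp 551–560
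12. Güntürk CS, Li W (2021) Approximation of functions with one-bit neural networks. arXiv:2112.09181
13. Hajnal A, Maass W, Pudlák P, Szegedy M, Turán G (1993) Threshold circuits of bounded depth. J Comput Syst Sci 46:129–154
14. Håstad J (1994) On the size of weights for threshold gates. SIAM J Discrete Math 7:484–492
15. Hofmeister T (1996) A note on the simulation of exponential threshold weights. In: Proceedings of COCOON, pp 136–141
16. Kilic KM, Sima J, Bruck J (2022) On algebraic constructions of neural networks with small weights. arXiv:2205.08032
17. Krause M, Pudlák P (1997) On the computational power of depth-2 circuits with threshold and modulo gates. Theor Comput Sci 174:137–156
18. Kůrková V (2018) Limitations of shallow networks representing finite mappings. Neural Comput Appl. https://doi.org/10.1007/s00521-018-3680-1
19. Novak E, Woźniakowski H (2001) Intractability results for integration and discrepancy. J Complex 17:388–441
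20. Ou W, Schenkel P, Bölcskei H (2024) Three quantization regimes for ReLU networks. arXiv:2405.01952
21. Sherstov AA (2009) Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. arXiv:0910.4224
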